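# A critical dimension for eliminating the frequency bias in neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The frequency bias of a 2-layer Fourier Features network can be eliminated by sampling its initial frequencies from a wide enough distribution. We determine how far this can be improved by adding hidden layers and tuning their initialization. In the Neural Tangent Kernel regime, we consider the ratio between the fastest and the slowest learning rate on a band $\Lambda$ times wider than the initial frequencies. We minimize it over all frequency distributions, depths, layerwise Gaussian variances and layerwise learning rates. In input dimension $d$, the infimum for ReLU layers equals $1$ if $d\le3$ and has order $\Lambda^{d-3}$ otherwise. For tanh and related sigmoids, it equals $1$ if $d\le4$ and has order $\Lambda^{d-4}$ otherwise. The same laws hold for ordinary multilayer networks on the $d$-dimensional sphere. For ReLU layers we also find the sharp trade-off between depth and bandwidth.

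## 1 Introduction

Initialization is one of the cheapest ways to influence what a Neural Network (NN) learns first. It is therefore useful to know which features of the learning dynamics can be changed by a better initialization and which cannot. We study this question for the order in which frequencies are learned.

**Frequency Bias.** NNs tend to fit low frequencies before high ones [2, 3]. In the Neural Tangent Kernel (NTK) regime [4], the learning rate of each frequency is given by the spectrum of a kernel. For a fixed ReLU network on the sphere $\mathbb S^d$, the rate at frequency $\ell$ decays like $\ell^{-d-1}$ [5, 6]. For smooth activations it decays faster than any power [7].

**Fourier Features.** A Fourier Features (FF) network begins with a layer of sines and cosines whose frequencies are drawn from a density $\rho$ [8]. Molina, Petrache, Sahli Costabal and Courdurier [1] showed that, in the 2-layer model with frozen frequencies, the learning rate at frequency $\xi$ is $\kappa(\xi)=\rho(\xi)$. A density that is flat on the relevant band thus eliminates the bias, in any dimension. They point out that this band is not known in advance, and they report similar behaviour in experiments with additional ReLU layers.

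**Hidden layers.** Hidden layers spread the initial frequencies, and deeper networks spread them more [8]. This suggests a stronger version of the principle of [1]: well initialized hidden layers might make $\kappa$ flat far beyond the scale of $\rho$, or make the FF layer unnecessary. We show that this is possible exactly up to a critical dimension.

**Related Work.** The analysis of [1] has been extended to differential operators [9] and to other periodic activations [10], in both cases for two layers. The decay laws of [5, 6, 7] fix the network and let the frequency grow, so they do not constrain a network tuned to a given band. The effect of variances and depth on the spectrum is explored in [11], and the growth of spectral moments of the covariance kernel with depth is determined in [12]. Large-depth asymptotics of the NTK appear in [13, 14, 15]. In particular, [13] finds that in the chaotic phase its condition number on a fixed finite dataset tends to $1$. Our results show that, for sigmoids, the analogue for a band of frequencies fails when $d\ge5$. We know of no earlier lower bound on the frequency bias that is uniform over depths and layerwise variances.

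Two of our tools are borrowed. The sign of the Schwarzian derivative is a classical invariant of compositions in one-dimensional dynamics [16]. The inverse distance coordinate in Lemma A.4 was used in [15] for identical ReLU layers; see also [14].

### Main contributions

- We prove that the total learning rate of the frequencies $|\xi|\le R$ grows at most like $R^3$ for ReLU layers and $R^4$ for sigmoidal layers, with absolute constants.
- We construct matching networks, and so determine the least possible frequency bias in every dimension, with or without the FF layer.
- For ReLU layers, we determine how this optimum depends on the depth.

## 2 Problem setup

Let $w_1,\dots,w_m\in\mathbb R^d$ be frozen i.i.d. samples from an even density $\rho$ with $\mathbb E|w|^2\le\sigma^2$. Let $\varphi(x)\in\mathbb R^{2m}$ have entries $m^{-1/2}\cos(2\pi w_j\cdot x)$ and $m^{-1/2}\sin(2\pi w_j\cdot x)$. The network with $L\ge0$ hidden layers after the FF layer is

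$$h^1=W^1\varphi(x)+b^1,\qquad h^{i+1}=m^{-1/2}W^{i+1}g(h^i)+b^{i+1},\qquad f=h^{L+1}\in\mathbb R .$$

The hidden layers have width $m$. The entries of $W^i$ and $b^i$ are initialized independently from $\mathcal N(0,s_i^2)$ and $\mathcal N(0,\beta_i^2)$, with arbitrary $s_i>0$ and $\beta_i\ge0$. They follow the gradient flow of the square loss with arbitrary learning rates $\eta_i,\eta_i'\ge0$. *Plain* gradient flow means that all these rates equal $1$.

The activation $g$ is either ReLU or a *sigmoid*. By a sigmoid we mean an odd function with

$$g'(x)=\mathbb E\,e^{-Vx^2}\quad\text{for a random variable }V>0\text{ with }\mathbb EV<\infty .$$

Constant $V$ gives a rescaled erf, and exponential $V$ gives arctan. The class contains tanh, because $\tanh'(x)=\prod_{j\ge1}\big(1+4x^2/(\pi^2(2j-1)^2)\big)^{-2}$ corresponds to a sum of independent Gamma variables of total mean $1$. We set

$$d_*=3\ \text{ for ReLU},\qquad d_*=4\ \text{ for sigmoids}.$$

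Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on $d$ and $g$.

### 2.1 Assumption: infinite width regime

We work with the limit of the NTK as $m\to\infty$, which is given by the following standard recursion [4, 17]. Put $H_0(z)=z$ and, for $1\le i\le L$,

$$q_i=s_i^2H_{i-1}(1)+\beta_i^2,\qquad c_i(z)=\frac{s_i^2H_{i-1}(z)+\beta_i^2}{q_i},$$

$$H_i(z)=\mathbb E\,g(U)g(U'),\qquad \dot H_i(z)=\mathbb E\,g'(U)g'(U'),$$

where $(U,U')$ is centered Gaussian with variances $q_i$ and correlation $c_i(z)$. The NTK is $\Psi(k(x-x'))$, where $k(x)=\mathbb E\cos(2\pi w\cdot x)$ and

$$\Psi(z)=\sum_{i=0}^L\big(\eta_{i+1}H_i(z)+\eta'_{i+1}\big)\prod_{j=i+1}^Ls_{j+1}^2\dot H_j(z)=\sum_{n\ge0}\psi_nz^n. \tag{1}$$

By the Hermite expansion, $H_i$, $\dot H_i$ and $\Psi$ have nonnegative summable Taylor coefficients, and $dH_i/dc_i=q_i\dot H_i$ [18].

### 2.2 Dynamics of the error

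Let $u$ be the difference between the network and its target. Since the kernel is stationary [8], away from $\xi=0$ we have

$$\partial_t\widehat u(\xi)=-\kappa(\xi)\,\widehat{u\rho_{\rm data}}(\xi),\qquad \kappa=\sum_{n\ge1}\psi_n\,\rho^{*n}. \tag{2}$$

This $\kappa$ is the frequency learning rate of [1], and it is proportional to $\rho$ when $L=0$. We measure the frequency bias on a band by

$$B(R)=\frac{\operatorname{ess\,sup}_{|\xi|\le R}\kappa(\xi)}{\operatorname{ess\,inf}_{|\xi|\le R}\kappa(\xi)}\ \ge1,$$

with $B(R)=\infty$ if the denominator vanishes. Under the approximation $\widehat{u\rho_{\rm data}}\approx\widehat u$ made in [1], this is the ratio of the longest to the shortest learning time in the band. Our theorems concern $\kappa$ itself and do not use that approximation.

For $\Lambda\ge1$, let $\mathcal B_L(\Lambda)$ be the infimum of $B(\Lambda\sigma)$ over all admissible $\rho$, all networks with at most $L$ hidden layers, and all $s_i,\beta_i,\eta_i,\eta_i'$. By scaling, it does not depend on $\sigma$. Finally, let $\mathcal B(\Lambda)=\inf_L\mathcal B_L(\Lambda)$.

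## 3 Derivation of the lower bound

The obstruction is a limit on the growth of the total learning rate

$$\mu(r)=\int_{|\xi|\le r}\kappa(\xi)\,d\xi .$$

**Theorem 3.1** (proved in Appendix A). *There is an absolute constant $C_0$ such that every network of Section 2, in every dimension, satisfies*

$$\mu(R)\le C_0\,(R/r)^{d_*}\mu(r)\qquad\text{for all }R\ge r\ge C_0\sigma .$$

A flat learning rate would require $\mu(R)=(R/r)^d\mu(r)$. Comparing the averages of $\kappa$ on the balls of radii $C_0\sigma$ and $\Lambda\sigma$ gives

$$B(\Lambda\sigma)\ge C_0^{-1}(\Lambda/C_0)^{d-d_*}\qquad(\Lambda\ge C_0). \tag{3}$$

The proof shows that, whatever the depth and the variances, $\Psi(z)-\Psi(0)$ cannot grow faster than $(1-z)^{-d_*/2}$ as $z\to1$. A narrow peak of the kernel therefore comes with tails of order at least $|x-x'|^{-d_*}$. When $d>d_*$, the tails have a larger integral than the peak, and they favour the low frequencies.

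## 4 The least frequency bias of the Fourier features model

**Theorem 4.1** (proved in Appendix B). *For every $\Lambda\ge1$,*

$$\mathcal B(\Lambda)=1\quad\text{if }d\le d_*,\qquad\qquad \mathcal B(\Lambda)\asymp\Lambda^{d-d_*}\quad\text{if }d>d_* .$$

*The same holds if the infimum is restricted to Gaussian $\rho$ and plain gradient flow.*

**Theorem 4.2** (proved in Appendix B). *For ReLU layers and integers $1\le L\le\Lambda$,*

$$\mathcal B_L(\Lambda)\asymp\Big(\frac{\Lambda}{L}\Big)^{d+1}\times\begin{cases}1,& d\le2,\\ \log(2L),& d=3,\\ L^{d-3},& d\ge4.\end{cases}$$

### 4.1 The role of the distribution $\rho$

Above the critical dimension, a bounded bias on $|\xi|\le R$ forces $\sigma\gtrsim R$. The prescription of [1], to spread $\rho$ over the whole band, is then optimal up to a constant factor, even among networks of unlimited depth. At or below the critical dimension, an arbitrarily narrow Gaussian $\rho$ suffices.

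### 4.2 The role of the depth and the variances

The networks that attain our upper bounds are initialized at the edge of chaos [19], except that $s_1$ is small and $s_2$ is correspondingly large. This imbalance makes the first hidden layer dominate the kernel.

For ReLU layers and $d\le2$, depth of order $\Lambda$ is necessary and sufficient for a bounded bias. For $d=3$, that depth leaves a logarithmic bias, which more layers remove. For $d\ge4$, going beyond depth $\Lambda$ gains at most a constant factor.

### 4.3 The role of the bias parameters

The lower bound needs the assumption on the law of the $b^i$. Thresholds are known to move the spectrum of random features towards high frequencies [20], and in our setting they remove the obstruction entirely.

**Proposition 4.3** (proved in Appendix B). *Take Gaussian $\rho$, one hidden ReLU layer, $s_1=s_2=1$ and plain gradient flow, but initialize every entry of $b^1$ at $-b$. Then $B(R)\to1$ as $b\to\infty$, for every $R$ and $d$.*

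## 5 Networks without Fourier features

Replace $\varphi(x)$ by an input $x\in\mathbb S^d\subset\mathbb R^{d+1}$. This gives an ordinary multilayer network, with NTK $\Psi(x\cdot x')$. For uniformly distributed data, the component of the error in the spherical harmonics of degree $\ell$ decays exactly like $e^{-\kappa_\ell t}$, where $\kappa_\ell$ is the corresponding eigenvalue.

**Theorem 5.1** (proved in Appendix C). *Let $R\ge2$ be an integer. The infimum of*

$$\max_{1\le\ell\le R}\kappa_\ell\Big/\min_{1\le\ell\le R}\kappa_\ell$$

*over all depths, variances and learning rates equals $1$ if $d\le d_*$, and is $\asymp R^{d-d_*}$ if $d>d_*$. The same holds with plain gradient flow.*

Here no variance is constrained, including that of the first layer.

## 6 Conclusions and future work

Depth and centered Gaussian initialization can eliminate the frequency bias on arbitrarily wide bands exactly when $d\le3$ for ReLU and $d\le4$ for sigmoids. In higher dimensions a polynomial bias remains, and we have identified its exponent. The dimension, which is absent from the 2-layer equation of [1], thus decides whether hidden layers can replace a wide frequency distribution.

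Our results concern the infinite-width kernel with frozen Fourier frequencies. They do not address feature learning or the width needed to approach that kernel. The analogue of Theorem 4.2 for sigmoids remains open. When $d>4$, our sigmoidal construction uses about $\Lambda^2$ layers, which we do not claim to be optimal.

## A Derivation of the growth bound for $\mu$

Write $f^\circ=f-f(0)$ and $y_i=H_i/H_i(1)$. The recursion of Section 2.1 gives

$$1-c_i=\lambda_i(1-y_{i-1}),\qquad \lambda_i=s_i^2H_{i-1}(1)/q_i\in(0,1]. \tag{4}$$

By (1), $\Psi$ is a nonnegative combination of the *layer terms*

$$T=\prod_{j=i+1}^L\dot H_j\qquad\text{and}\qquad T=y_i\prod_{j=i+1}^L\dot H_j,\qquad 0\le i\le L .$$

For $z,z'\in[0,1)$ we put $v=z/(1-z)$ and $v'=z'/(1-z')$.

**Definition A.1.** Let $C\ge1$. A nonnegative function $f$ is *$(C,\alpha)$-tame* if $f(z')\le C(v'/v)^\alpha f(z)$ whenever $0<z\le z'<1$.

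Tameness with given constants is preserved by nonnegative combinations. The next lemma removes the constant term of a product, at a cost that does not depend on the number of factors.

**Lemma A.2.** *Let $T=\prod_jf_j$, where the $f_j$ are continuous, nonnegative and nondecreasing on $[0,1]$. If $T$ and all $f_j^\circ$ are $(C,\alpha)$-tame, then $T^\circ$ is $(4C^2,\alpha)$-tame.*

*Proof.* We may assume $T(0)>0$. The nondecreasing function

$$\theta=\log\frac{T}{T(0)}=\sum_j\log\Big(1+\frac{f_j^\circ}{f_j(0)}\Big)$$

is $(C,\alpha)$-tame, because $\log(1+ax)\le a\log(1+x)$ for $a\ge1$ and $x\ge0$. Where $\theta\le1$, we have $T(0)\theta\le T^\circ\le2T(0)\theta$. Where $\theta\ge1$, we have $T/2\le T^\circ\le T$. The required inequality therefore holds with constant $2C$ when $z$ and $z'$ lie in the same region. Otherwise, apply it twice, through a point where $\theta=1$. ∎

### A.1 Sigmoidal layers

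**Lemma A.3.** *For sigmoids, $\Psi^\circ$ is $(4,2)$-tame.*

*Proof.* Let $\mathcal P$ be the class of smooth functions on $[0,1)$ with $f'>0$ and $(f')^{-1/2}$ concave. It has three properties.

(a) *It is closed under composition.* Indeed, $((f')^{-1/2})''=-\frac12(f')^{-1/2}\,\mathsf Sf$, where $\mathsf Sf=f'''/f'-\frac32(f''/f')^2$ is the Schwarzian derivative, and $\mathsf S(f\circ h)=(\mathsf Sf\circ h)\,h'^2+\mathsf Sh$. The class contains the increasing affine maps and $y\mapsto y/(1-y)$.

(b) *It is closed under positive mixtures.* The functional $h\mapsto(\int h^{-2}d\nu)^{-1/2}$ is monotone on positive functions, and it is concave by the reverse Minkowski inequality.

(c) *If $f\in\mathcal P$, then $df/dv=(1-z)^2f'(z)$ is nonincreasing.* This holds because $h(z)/(1-z)$ is nondecreasing for every positive concave $h$ on $[0,1)$. Thus $f$ is concave in $v$. If also $f(0)\ge0$, then $f$ and $f^\circ$ are $(1,1)$-tame.

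Let $V'$ be an independent copy of $V$. A Gaussian integral gives $\dot H_j=D_j(c_j)$, where

$$D_j(c)=\mathbb E\big[(1+2q_jV)(1+2q_jV')-4q_j^2VV'c^2\big]^{-1/2}=\int(1-a^2c^2)^{-1/2}\,\nu_j(da)$$

for a finite positive measure $\nu_j$ on $(0,1)$. Since $(1-a^2c^2)^{1/4}$ is concave, (b) shows that the map $c_j\mapsto y_j$ belongs to $\mathcal P$. It fixes $0$, because $g$ is odd, and so maps $[0,1)$ into itself. By (a) and (4), all $y_j$ and $c_j$ belong to $\mathcal P$ as functions of $z$. Moreover, $y_L=\Phi_i(y_i)$ with $\Phi_i\in\mathcal P$.

*The layer terms.* By the chain rule, $\prod_{j>i}\dot H_j$ is a constant multiple of $\Phi_i'(y_i)$. By (c), it is therefore $(1-y_i)^{-2}$ times a nonincreasing function of $z$. Put $Y=y_i/(1-y_i)\in\mathcal P$. Both $Y$ and $1+Y$ are $(1,1)$-tame, and

$$(1-y_i)^{-2}=(1+Y)^2,\qquad y_i(1-y_i)^{-2}=Y(1+Y).$$

Hence every layer term is $(1,2)$-tame.

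*Their factors.* By (c), $y_i^\circ$ is $(1,1)$-tame. Next, $D_j'(c)=cE_j'(c)$, where $E_j'(c)=\int a^2(1-a^2c^2)^{-3/2}\nu_j(da)$. Since $(1-a^2c^2)^{3/4}$ is concave, $E_j\in\mathcal P$. Consequently

$$\frac1v\frac{d\dot H_j}{dv}=\frac{c_j}{v}\cdot\frac{d}{dv}E_j(c_j)$$

is nonincreasing. So $\dot H_j$ is concave in $v^2$, and $\dot H_j^\circ$ is $(1,2)$-tame. Now apply Lemma A.2 to each layer term. ∎

### A.2 ReLU layers

**Lemma A.4.** *Let $\gamma\in\{\frac12,1\}$. Let $\zeta\in C^1[0,1]\cap C^2(0,1]$ satisfy $\zeta(0)=0$, $\zeta'(0)=1$, $\zeta'>0$, $\zeta''<0$, and $-\zeta''(\delta)=a\delta^{\gamma-1}(1+O(\delta^\gamma))$ as $\delta\to0$, with $a>0$. Given $\delta,\lambda_1,\lambda_2,\ldots\in(0,1]$, define*

$$\epsilon_0=\delta,\qquad \delta_j=\lambda_j\epsilon_{j-1},\qquad\epsilon_j=\zeta(\delta_j),$$

$$r_j=(\lambda_1\cdots\lambda_j)^\gamma,\qquad A_j=1+(r_1+\dots+r_j)\,\delta^\gamma,$$

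*with $r_0=A_0=1$. Then, with constants depending only on $\zeta$,*

$$\prod_{i\le j}\zeta'(\delta_i)\asymp A_j^{-1-1/\gamma},\qquad-\frac d{d\delta}\,\zeta'(\delta_j)\asymp r_j\,\delta^{\gamma-1}A_j^{-2}.$$

*Proof.* Integration gives $\zeta'(t)=1-\frac a\gamma t^\gamma+O(t^{2\gamma})$ and $\zeta(t)/t=1-\frac a{\gamma(1+\gamma)}t^\gamma+O(t^{2\gamma})$. Since $0<\zeta(t)<t$, continuity then yields, uniformly on $(0,1]$,

$$\zeta(t)\asymp t,\qquad\zeta(t)^{-\gamma}-t^{-\gamma}\asymp1,\qquad\zeta'(t)=\big(\zeta(t)/t\big)^{1+\gamma}e^{O(t^{2\gamma})}.$$

The second relation says that $r_j\epsilon_j^{-\gamma}-r_{j-1}\epsilon_{j-1}^{-\gamma}\asymp r_j$. Summing,

$$\delta_j^\gamma\asymp\epsilon_j^\gamma\asymp r_j\delta^\gamma/A_j .$$

As $r_j$ is nonincreasing, the right side is at most $1/j$. Hence $\sum_j\delta_j^{2\gamma}\lesssim1$, and the third relation gives

$$\prod_{i\le j}\zeta'(\delta_i)\asymp\prod_{i\le j}\Big(\frac{\epsilon_i}{\delta_i}\Big)^{1+\gamma}=\Big(\frac{\epsilon_j}{r_j^{1/\gamma}\delta}\Big)^{1+\gamma}\asymp A_j^{-1-1/\gamma}.$$

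Since $\zeta'\asymp1$, it follows that $d\delta_j/d\delta\asymp r_j^{1/\gamma}A_j^{-1-1/\gamma}$. Multiplying by $-\zeta''(\delta_j)\asymp\delta_j^{\gamma-1}$ proves the second claim. ∎

**Lemma A.5.** *For ReLU, $\Psi^\circ$ is $(C,\frac32)$-tame. If the network has at most $L$ hidden layers, with $L\ge1$, then also*

$$\Psi(1)-\Psi(z)\le CL\sqrt{1-z}\;\Psi^\circ(1),\qquad0\le z\le1. \tag{5}$$

*The constant $C$ is absolute.*

*Proof.* By [21], $y_j=F(c_j)$ and $\dot H_j=F'(c_j)/2$, where $F(c)=\frac1\pi\big(\sqrt{1-c^2}+(\pi-\arccos c)\,c\big)$. The function $\zeta(\delta)=1-F(1-\delta)$ satisfies $\frac12\le\zeta'\le1$ and $-\zeta''(\delta)=\frac1\pi(\delta(2-\delta))^{-1/2}$. So Lemma A.4 applies with $\gamma=\frac12$, $\delta=1-z$ and the $\lambda_j$ of (4). Here $\delta_j=1-c_j$ and $\epsilon_j=1-y_j$. We obtain

$$\prod_{j>i}2\dot H_j\asymp\Big(\frac{A_i}{A_L}\Big)^3,\qquad y_i'\asymp r_i^2A_i^{-3},\qquad\dot H_j'\asymp r_j\delta^{-1/2}A_j^{-2}. \tag{6}$$

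For $z\le z'$ and $\delta'=1-z'$, we have $1\le A_j(z)/A_j(z')\le(\delta/\delta')^{1/2}$. Also $y_0=z$, and $1/\pi\le y_i\le1$ for $i\ge1$. Hence every layer term is $(C,\frac32)$-tame.

By (6), each factor $f\in\{y_i,\dot H_j\}$ satisfies $f'(z')\le C(\delta/\delta')^{3/2}f'(z)$. So the value of $df/dv=\delta^2f'$ at $z'$ is at most $C$ times its value at $z$. Writing $f^\circ$ as an integral in $v$ and rescaling the variable shows that $f^\circ$ is $(C,1)$-tame. Lemma A.2 now gives the first claim.

It suffices to prove (5) for a layer term $T$ and for $\delta\le\delta_*=1/(4L^2)$, since otherwise it holds with $C=2$. In this range all $A_j\asymp1$. By (6), $T\asymp T(1)$ and $T'/T\asymp a+b\delta^{-1/2}$, for some $a,b\ge0$ independent of $\delta$. Thus $T(1)-T(1-\delta)\asymp T(1)(a\delta+b\sqrt\delta)$, and

$$T(1)-T(1-\delta)\lesssim\sqrt{\delta/\delta_*}\,\big(T(1)-T(1-\delta_*)\big)\le2L\sqrt\delta\;T^\circ(1).\qquad∎$$

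### A.3 Proof of Theorem 3.1

All constants in this proof are absolute. By Lemmas A.3 and A.5, $\Psi^\circ$ is $(C,d_*/2)$-tame. Let $X$ be the Gaussian vector with $\mathbb Ee^{2\pi i\xi\cdot X}=e^{-|\xi|^2}$, and define

$$G(r)=\int e^{-|\xi|^2/r^2}\kappa(\xi)\,d\xi,\qquad J(r)=\mathbb E\,\Psi^\circ\big(|k(X/r)|\big).$$

*Step 1: comparison of $G$ and $J$.* Let $S_n=w_1+\dots+w_n$. Then $\mathbb Ee^{-|S_n|^2/r^2}=\mathbb E\,k(X/r)^n$, so $G\le J$.

Assume $r\ge2\sigma$, so that $\mathbb Ee^{-|w|^2/r^2}\ge\frac34$. We claim that

$$\mathbb E|k(X/r)|^n\le2\,\mathbb Ee^{-|S_n|^2/(2r)^2}.$$

For even $n$ this is immediate. For odd $n$, use $|k|^n\le k^{n-1}$, the inequality $|S_n|^2/4\le|S_{n-1}|^2+|w_n|^2$, and independence. Summing over $n$ gives the upper bound below, and Jensen's inequality gives the lower bound:

$$\Psi^\circ(\tfrac12)\le J(r)\le2G(2r)\qquad(r\ge2\sigma). \tag{7}$$

*Step 2: change of scale.* Let $N\ge1$ be an integer. Choose $\phi\in\{0,\pi\}$ with $|k(x)|=\mathbb E\cos(2\pi w\cdot x-\phi)$. From $1-\cos Nt\le N^2(1-\cos t)$ we get

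$$1-|k(Nx)|\le N^2\big(1-|k(x)|\big).$$

Put $z=\max(|k(Nx)|,\frac12)$ and $z'=|k(x)|$. If $z'>z$, then $z'<1$ and $v'/v\le2N^2$, so tameness applies. If $z'\le z$, monotonicity applies. In both cases,

$$\Psi^\circ(|k(x)|)\lesssim N^{d_*}\big(\Psi^\circ(|k(Nx)|)+\Psi^\circ(\tfrac12)\big).$$

Taking $x=X/(Nr)$ and using (7) gives $G(Nr)\lesssim N^{d_*}G(2r)$ for $r\ge2\sigma$. As $G$ is nondecreasing,

$$G(R)\lesssim(R/r)^{d_*}G(r)\qquad(R\ge r\ge4\sigma). \tag{8}$$

*Step 3: return to balls.* For $Q\ge1$ we have $G(r)\le\mu(Qr)+e^{-3Q^2/4}G(2r)$. By (8), a large absolute $Q$ makes the last term at most $G(r)/2$. Hence $G(r)\le2\mu(Qr)$ for $r\ge4\sigma$. Together with $\mu(R)\le eG(R)$ and (8), this proves the theorem. ∎

Taking $C_0\ge4Q$, we have also shown that

$$J(2\sigma)\le4\mu(C_0\sigma). \tag{9}$$

## B Derivation of the least frequency bias for the Fourier features model

Put $\gamma=d_*/2-1$ and $M=L^{1/(2\gamma)}$. Thus $M=L$ for ReLU and $M=\sqrt L$ for sigmoids. We will use

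$$I(M)=\int_0^1\frac{t^{d-1}\,dt}{(1+Mt)^{d_*}}\asymp\begin{cases}M^{-d},&d<d_*,\\M^{-d}\log(2M),&d=d_*,\\M^{-d_*},&d>d_*.\end{cases} \tag{10}$$

### B.1 The construction

**Lemma B.1.** *For each $L\ge1$ there is a series $P(z)=\sum p_nz^n$, with $p_n\ge0$ and $P(1)=1$, such that for $0<\delta\le1$*

$$P(1-\delta)\asymp(1+M\sqrt\delta)^{-d_*},\qquad P'(1-\delta)\lesssim M\delta^{-1/2},$$

*and $P'(1-\delta)\asymp L\delta^{\gamma-1}$ if $\delta\le M^{-2}$. Moreover, $(1+z)P(z)$ is a limit, in the $\ell^1$ norm of coefficients, of positive multiples of kernels (1) with plain gradient flow. These have $L$ hidden layers for ReLU and $L+1$ for sigmoids.*

*Proof.* For ReLU, take all $\beta_i=0$ and $s_i=1$, and let $\zeta$ be as in Lemma A.5.

For a sigmoid, let $F(c)=\mathbb E\,g(U)g(U')/\mathbb E\,g(U)^2$, with unit variances and correlation $c$. This is an odd, nonlinear series with nonnegative coefficients of sum $1$. Hence $\chi=F'(1)>1$, and $F',F''>0$ on $(0,1]$. Since $\mathbb EV<\infty$, the derivatives $g',g'',g'''$ are bounded, so $F\in C^3[0,1]$. Choose $\beta_i^2=1-1/\chi$ and $s_i^2H_{i-1}(1)=1/\chi$. Then $q_i=1$ and $1-y_i=\zeta(1-y_{i-1})$, where $\zeta(\delta)=1-F(1-\delta/\chi)$. This $\zeta$ satisfies the hypotheses of Lemma A.4 with $\gamma=1$.

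In both cases apply Lemma A.4 to $\zeta$, with $\delta=1-z$ and all its parameters $\lambda_j$ equal to $1$. Let $P=\prod_{j\le L}\zeta'(\delta_j)$, which is a positive multiple of $\prod_{j\le L}\dot H_j$. The lemma gives

$$P\asymp(1+L\delta^\gamma)^{-1-1/\gamma},\qquad\frac{P'}P\asymp\delta^{\gamma-1}\sum_{j\le L}(1+j\delta^\gamma)^{-2}\asymp\frac{\min(L\delta^\gamma,1)}\delta .$$

The three estimates follow, because $L\delta^\gamma=(M\sqrt\delta)^{2\gamma}$ and $2\gamma\ge1$.

It remains to make the term $i=0$ dominate in (1). For ReLU, replace $s_1,s_2$ by $\tau,1/\tau$, which changes no correlation. For a sigmoid, insert a new first hidden layer with weight variance $\tau^2$ and bias variance $0$, and multiply the next weight variance by $\tau^{-2}$. As $\tau\to0$, the new layer satisfies $\tau^{-2}H_1(z)\to z$ and $\dot H_1\to1$, so the later layers converge to the original ones.

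In both cases the terms $i\ge1$ of (1) stay bounded, and $\tau^2\Psi$ tends to a positive multiple of $(1+z)P$ at every point of $[0,1]$. For series with nonnegative coefficients, this implies convergence of each coefficient and of their sum. Scheffé's lemma then gives convergence in $\ell^1$. ∎

**Lemma B.2.** *Let $Z=\sum_{n\ge1}p_nn^{-d/2}$.*

1. *We have $p_0+Z\lesssim I(M)$.*
2. *If $d\le d_*$, then $p_n/Z\to0$ as $L\to\infty$, for each fixed $n\ge0$.*
3. *Suppose that $M\le\Lambda$, and for sigmoids also that $\Lambda\le2M$. There is a constant $Q$, depending only on $g$, such that for $\Lambda^2\ge2Q$,*

$$\sum_{\Lambda^2/Q\le n\le Q\Lambda^2}p_n\gtrsim M/\Lambda .$$

*Proof.* We have $\Gamma(d/2)Z=\int_0^\infty t^{d/2-1}P^\circ(e^{-t})\,dt$. By Lemma B.1, $\int_0^1t^{d/2-1}P(e^{-t})\,dt\asymp I(M)$. These two integrals differ by $O(M^{-d_*})$, because $p_0\lesssim M^{-d_*}$ and $P^\circ(e^{-t})\le e^{1-t}P(1/e)$ for $t\ge1$. This proves part 1. If $d\le d_*$, then $M^{d_*}Z\to\infty$ by (10), while $p_n\le2^nP(\frac12)\lesssim2^nM^{-d_*}$. This proves part 2.

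For part 3, put $N=\Lambda^2$. By Lemma B.1,

$$\sum_nnp_n(1-1/N)^{n-1}=P'(1-1/N)\gtrsim M\Lambda .$$

The terms with $n<N/Q$ contribute at most $4P'(1-Q/N)\lesssim Q^{-1/2}M\Lambda$. Since $1-\frac1N\le(1-\frac1{2N})^2$, those with $n>QN$ contribute at most $e^{-(Q-1)/2}P'(1-\frac1{2N})\lesssim e^{-Q/2}M\Lambda$. For a large fixed $Q$, the remaining terms contribute $\gtrsim M\Lambda$. Dividing by $QN$ finishes the proof. ∎

### B.2 Proof of Theorem 4.1

The lower bounds follow from (3) and $B\ge1$. For the upper bounds take $\rho=\mathcal N(0,\sigma^2I/d)$, so that

$$\rho^{*n}(\xi)=\Big(\frac d{2\pi\sigma^2}\Big)^{d/2}n^{-d/2}\exp\Big(-\frac{d|\xi|^2}{2n\sigma^2}\Big). \tag{11}$$

By (11), $\kappa$ is positive and radially decreasing, and $\ell^1$ convergence of the coefficients implies uniform convergence of $\kappa$. It therefore suffices to bound $B$ for $\Psi=(1+z)P$, whose coefficients are $\psi_n=p_n+p_{n-1}$ for $n\ge1$. We have

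$$\frac1{B(\Lambda\sigma)}=\frac{\sum_{n\ge1}\psi_nn^{-d/2}e^{-d\Lambda^2/(2n)}}{\sum_{n\ge1}\psi_nn^{-d/2}}. \tag{12}$$

Let $d\le d_*$ and $L\to\infty$. By Lemma B.2(2), each fixed $n$ has vanishing relative weight in (12). Hence $B\to1$.

In any dimension, under the hypotheses of Lemma B.2(3), the numerator of (12) is $\gtrsim\Lambda^{-d}M/\Lambda$ and the denominator is $\lesssim I(M)$. Therefore

$$B(\Lambda\sigma)\lesssim\Lambda^{d+1}I(M)/M. \tag{13}$$

For $d>d_*$, choose $L=\lfloor\Lambda^{2\gamma}\rfloor$. Then $\Lambda/2\le M\le\Lambda$, and (13) gives $B\lesssim\Lambda^{d-d_*}$. If $\Lambda^2<2Q$, use instead the network with $L=0$, for which $B=e^{d\Lambda^2/2}\lesssim1$. ∎

### B.3 Proof of Theorem 4.2

By (10), the claim is that $\mathcal B_L(\Lambda)\asymp\Lambda^{d+1}I(L)/L$. For bounded $\Lambda$ both sides are $\asymp1$, so assume that $\Lambda\ge C_0$ and $\Lambda^2\ge2Q$. The upper bound is (13).

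For the lower bound, consider any admissible $\rho$ and any network with at most $L$ hidden layers and $\kappa\not\equiv0$. Normalize $\Psi^\circ(1)=1$ and put $R=\Lambda\sigma$.

*The fastest rate.* By (5), $\Psi^\circ(1-c/L^2)\ge\frac12$ for a small absolute $c>0$. Tameness and monotonicity then give

$$\Psi^\circ(z)\gtrsim(1+L\sqrt{1-z})^{-3}\qquad(\tfrac12\le z\le1).$$

Also $1-k(x)\le2\pi^2\sigma^2|x|^2$. Restricting the expectation that defines $J(2\sigma)$ to $|X|\le1/\pi$ yields $J(2\sigma)\gtrsim I(L)$. By (9),

$$\operatorname*{ess\,sup}_{|\xi|\le R}\kappa\gtrsim\sigma^{-d}I(L).$$

*The slowest rate.* Chebyshev's inequality and (5) give

$$\int_{|\xi|\ge R/2}\kappa\le\sum_{n\ge1}\psi_n\min\Big(1,\frac{4n}{\Lambda^2}\Big)\lesssim\Psi(1)-\Psi(1-\Lambda^{-2})\lesssim\frac L\Lambda .$$

So $\operatorname{ess\,inf}_{|\xi|\le R}\kappa\lesssim R^{-d}L/\Lambda$. The quotient of the two bounds is $\Lambda^{d+1}I(L)/L$. ∎

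### B.4 Proof of Proposition 4.3

Here $\Psi=(1+z)\dot H+H+1$, where

$$H(z)=\mathbb E(U-b)_+(U'-b)_+,\qquad \dot H(z)=H'(z)=\mathbb P(U>b,\,U'>b),$$

for standard Gaussians of correlation $z$. Since $\dot H$ is nondecreasing, $z\dot H\le\Psi^\circ\le3\dot H$ on $[0,1]$.

Laplace's method gives $b^{-2}\log\dot H(z)\to-1/(1+z)$ for $0\le z<1$. Hence $\Psi^\circ(\frac12)/\Psi^\circ(\frac34)\to0$. Now $\psi_n\le2^n\Psi^\circ(\frac12)$ for $n\ge1$, while $\sum_{n\ge1}\psi_nn^{-d/2}\gtrsim\Psi^\circ(\frac34)$. Each fixed $n$ therefore has vanishing relative weight in (12), and $B\to1$. ∎

## C Derivation of the least frequency bias on the sphere

We use the uniform probability measure on $\mathbb S^d$. By the Funk–Hecke formula (see [22]), the eigenvalue of $(x\cdot x')^n$ in degree $\ell$ is

$$e_{n,\ell}=\frac{\Gamma(\frac{d+1}2)\;n!}{2^n\,(\frac{n-\ell}2)!\;\Gamma(\frac{n+\ell+d+1}2)}\quad\text{if }n-\ell\in\{0,2,4,\dots\},$$

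and is zero otherwise. Thus $\kappa_\ell=\sum_n\psi_ne_{n,\ell}$. Let $N_\ell\asymp\ell^{d-1}$ be the multiplicity of degree $\ell\ge1$, and $N_0=1$. Taking the trace gives $\sum_\ell N_\ell e_{n,\ell}=1$.

Stirling's formula for $\ell=0,1$, together with the identity $e_{n,\ell+2}/e_{n,\ell}=(n-\ell)/(n+\ell+d+1)$, yields three facts.

(i) $e_{n,\ell}\lesssim n^{-d/2}$ for all $n\ge1$ and all $\ell$.

(ii) For fixed $\ell$, we have $n^{d/2}e_{n,\ell}\to\omega_d>0$ along $n\equiv\ell\pmod2$, where $\omega_d$ does not depend on $\ell$.

(iii) For $Q$ as in Lemma B.2 and large $R$, we have $e_{n,\ell}\gtrsim n^{-d/2}$ whenever $\ell\le R$, $n\ge R^2/Q$ and $n\equiv\ell\pmod 2$. Indeed, at most $R/2$ ratios occur, and each is $1-O(1/R)$.

**Proof of Theorem 5.1.** *Lower bound.* Let $d>d_*$. For $N\ge2$, tameness gives

$$\sum_{1\le n\le N}\psi_n\le4\Psi^\circ(1-1/N)\lesssim N^{d_*/2}\,\Psi^\circ(\tfrac12).$$

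Use the trace identity and (i), and sum over dyadic ranges of $n>R^2$:

$$\sum_{\ell=1}^RN_\ell\kappa_\ell\lesssim\sum_{n\ge1}\psi_n\min(1,R^dn^{-d/2})\lesssim R^{d_*}\,\Psi^\circ(\tfrac12).$$

Hence $\min_{1\le\ell\le R}\kappa_\ell\lesssim R^{d_*-d}\,\Psi^\circ(\frac12)$. On the other hand, $e_{n,1}+e_{n,2}>0$ for every $n\ge1$, so (ii) gives

$$\kappa_1+\kappa_2\gtrsim\sum_{n\ge1}\psi_nn^{-d/2}\gtrsim\Psi^\circ(\tfrac12).$$

The ratio is therefore $\gtrsim R^{d-d_*}$.

*Upper bounds.* Each $\kappa_\ell$ is continuous under $\ell^1$ convergence of the coefficients. By Lemma B.1 we may therefore take $\Psi=(1+z)P$, so that

$$\kappa_\ell=\sum_{n\ge0}p_n\,(e_{n,\ell}+e_{n+1,\ell}).$$

If $d\le d_*$, then (ii) and Lemma B.2(2) give $\kappa_\ell/Z\to\omega_d$ as $L\to\infty$, for each fixed $\ell$. So the ratio tends to $1$.

If $d>d_*$ and $R$ is large, take $L=\lfloor R^{2\gamma}\rfloor$. By (i) and Lemma B.2(1), $\kappa_\ell\lesssim R^{-d_*}$. By (iii) and Lemma B.2(3) with $\Lambda=R$, we have $\kappa_\ell\gtrsim R^{-d}$ for all $1\le\ell\le R$. The ratio is thus $\lesssim R^{d-d_*}$. The remaining values of $R$ follow because the ratio is nondecreasing in $R$. ∎
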